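# The minimum transmission rate of event-triggered sensors in a linear control loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant, a fixed stabilizing linear controller, and sensors that send their measurements to a zero-order hold, possibly asynchronously. We ask how rarely the sensors can transmit. Under a generic controllability and observability condition, we give exact variational formulas for the infimal average transmission rate at any prescribed decay rate. One integer $k$ governs both: an event-triggered policy must contract the $k$-th largest eigenvalue of a transition matrix, and a time-triggered one the product of the $k$ largest. Without any genericity condition, we show that a loop with at most one open-loop pole in the open right half-plane can be exponentially stabilized at an arbitrarily small rate. Two such poles can force a positive rate. If $k=1$, events give no advantage. If $k\ge2$ and a uniformity condition holds, which is automatic when $k$ is the order of the loop, the event-triggered minimum is strictly below the synchronous time-triggered minimum whenever the latter is positive and finite.

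## 1. Introduction

Event-triggered control aims to reduce the traffic on a communication channel. In the emulation approach, the controller is designed for a continuous connection and then left untouched, so that only the transmission instants remain to be chosen [2]. Forni, Galeani, Nešić and Zaccarian [1] state the goal directly: their *transmission-lazy* sensors should transmit as little as stability allows. They give synchronous and asynchronous Lyapunov-based policies that preserve stability, and other asynchronous policies appear in [3,4]. These results are sufficient conditions. They do not say how low the rate can be, or whether a good schedule fixed in advance would do as well.

Here we keep the architecture of [1], in which the controller is fixed, true measurements are transmitted, and the sensors share knowledge of the state. We optimize over all transmission policies. The contribution has three parts.

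- *Exact rates* (Theorem 1). Under a generic condition, which is minimality for a single sensor, we characterize the infimal rate over all policies and over all time-triggered policies. Both are approached by policies with finitely many transmission patterns and a dwell time.
- *Zero rate* (Theorem 2). With at most one unstable open-loop pole, the infimal rate for exponential stability is zero, whatever the stabilizing controller. This applies to an inverted pendulum for which we compute a positive time-triggered minimum.
- *Strict advantage* (Theorem 3). Under the generic condition, an unstable open loop has $k\ge2$, unless a finite schedule annihilates every state. When $k\ge2$, and under a uniformity condition that is automatic if $k$ is the order of the loop, events beat the best synchronous schedule, periodic or not, whenever its rate is positive and finite.

Within the literature, the closest work is [5]. It nearly maximizes the average inter-sample time among policies that sample on a grid and no later than a reference Lyapunov-based policy. In [6], particular event-triggered loops are proved to outperform periodic sampling. We impose neither a grid nor a reference policy, and our lower bounds hold for every policy. Comparisons between events and clocks are also known for stochastic [7] and $\ell_2$-gain [8] criteria, and bit-rate limits are known when the sensor may encode its messages [9]. In those settings the control law or the encoder is part of the design.

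Sections 2 and 3 give the notation and the model. Sections 4, 5 and 6 contain the three theorems. Section 7 treats robustness and output feedback, and Section 8 gives examples.

## 2. Notation and preliminaries

The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. The eigenvalues $\lambda_j(G)$ of a matrix are listed with multiplicity by nonincreasing modulus, and its singular values $\sigma_j(G)$ in nonincreasing order. The matrix of the $j\times j$ minors of $G$ is $\wedge^jG$. Its norm is $\sigma_1\cdots\sigma_j$ and its spectral radius is $|\lambda_1\cdots\lambda_j|$. We use Yamamoto's theorem [16]: $\sigma_j(G^p)^{1/p}\to|\lambda_j(G)|$ as $p\to\infty$.

The restriction of $G$ to a subspace $V$ is $G|_V$, and $GL^+(V)$ is the connected group of maps of $V$ with positive determinant. The infimum of the empty set is $+\infty$.

## 3. The closed-loop system and its transmission rates

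As in [1], the controller–plant cascade and the $q$ sensors obey

$$\dot x=Ax+B\nu,\qquad \dot\nu=0,\qquad \nu_i^+=C_ix\ \text{ when sensor } i \text{ transmits},\tag{1}$$

where $x\in\mathbb R^n$ and $\nu\in\mathbb R^q$. We write $B_i$ for the columns of $B$ and $C_i$ for the rows of $C$. The following is a standing assumption.

**Assumption 1.** The nominal closed-loop matrix $F:=A+BC$ is Hurwitz.

A *policy* assigns to each initial condition a set of transmissions, finite on bounded time intervals. Causality is not required, which strengthens the lower bounds; the policies that we construct are causal. A policy is *time-triggered* if its transmissions do not depend on the initial condition. It is *synchronous* if the sensors always transmit together.

Let $N(t)$ count the transmissions of all sensors in $[0,t]$. A policy *attains* $(r,\gamma)$, with $\gamma\ge0$, if there are $K,\varepsilon>0$ such that all solutions satisfy

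$$|(x,\nu)(t)|\le Ke^{-(\gamma+\varepsilon)t}|(x,\nu)(0)|,\qquad \limsup_{t\to\infty}N(t)/t\le r .$$

Thus $\gamma=0$ means global exponential stability. We denote by

$$R_e(\gamma)\le R_t(\gamma)\le R_s(\gamma)$$

the infima of $r$ over all policies, over time-triggered policies, and over synchronous time-triggered policies. For $q=1$ we have $R_t=R_s$.

A *frame* $w$ is a finite transmission pattern. It consists of nonempty sets of sensors $J_1,\dots,J_p$, where $J_1$ contains all sensors, and of holding times $\tau_1,\dots,\tau_p>0$. The sensors in $J_1$ transmit, $\tau_1$ elapses, the sensors in $J_2$ transmit, and so on. The frame lasts $T_w=\sum\tau_j$, uses $N_w=\sum|J_j|$ transmissions, and maps $x$ to $M_wx$. The matrix $M_w$ is analytic in the holding times and equals $I$ when they all vanish.

We write $uw$ for $w$ followed by $u$, so that $M_{uw}=M_uM_w$. The semigroup of all the matrices $M_w$ is $\mathcal S$. A frame with a single hold has the matrix

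$$M(\tau)=I+\Phi(\tau)F,\qquad \Phi(\tau):=\int_0^\tau e^{As}\,ds.\tag{2}$$

The loop is called *deadbeat* if $0\in\mathcal S$.

**Lemma 1.** *Suppose that for each $x\ne0$ some frame satisfies $N_w\le rT_w$ and $e^{\gamma T_w}|M_wx|<|x|$. Then there is a finite set $\mathcal W$ of such frames for which the following policy attains $(r,\gamma)$: at time zero and at the end of each frame, start a frame of $\mathcal W$ that minimizes $e^{\gamma T_w}|M_wx|$. If one frame serves all $x$, the policy can be taken time-triggered.*

*Proof.* By compactness of the unit sphere, there are a finite set $\mathcal W$ and $\varrho<1$ such that $\min_{\mathcal W}e^{\gamma T_w}|M_wx|\le\varrho|x|$ for all $x$. At the end $t_j$ of the $j$-th frame, $e^{\gamma t_j}|x(t_j)|\le\varrho^j|x(0)|$. The durations of the frames and the growth within them are bounded, which gives the decay estimate. Also, $N(t)\le rt+\max_{\mathcal W}N_w$. □

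Since $\mathcal W$ is finite, this policy has a positive dwell time.

## 4. The minimum transmission rate

### 4.1 The index of the loop

**Assumption 2.** For at least one sensor $i$, the triple $(F,B_i,C_i)$ is controllable and observable.

This condition is generic. For $q=1$ it is minimality of $(A,B,C)$.

**Definition 1.** A position $j<n$ is *linked* if, for some $G\in\mathcal S$, the eigenvalues $\lambda_j(G),\lambda_{j+1}(G)$ are a nonreal conjugate pair and no other eigenvalue has the same modulus. The *index* $k$ is the first position that is not linked, with $k=n$ if all positions $j<n$ are linked.

One frame is enough to certify that a position is linked, and the certificate survives small changes of $(A,B,C)$. For instance, order the eigenvalues of $F$ by decreasing real part. If positions $j,j+1$ hold a nonreal pair whose real part is shared by no other eigenvalue, then $M(\tau)=I+\tau F+O(\tau^2)$ shows that $j$ is linked.

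**Theorem 1.** *Under Assumptions 1 and 2, for every $\gamma\ge0$,*

$$R_e(\gamma)=\inf\Big\{\frac{N_w}{T_w}\ :\ |\lambda_k(M_w)|<e^{-\gamma T_w}\Big\},\tag{3}$$

$$R_t(\gamma)=\inf\Big\{\frac{N_w}{T_w}\ :\ |\lambda_1(M_w)\cdots\lambda_k(M_w)|^{1/k}<e^{-\gamma T_w}\Big\},\tag{4}$$

*where $w$ ranges over all frames. Every rate above either infimum is attained by a policy of the corresponding class, of the form given in Lemma 1.*

According to (3), the sensors may use a pattern with $k-1$ unstable modes. Occasional retiming returns the state to the stable subspace of the pattern, and the cost of doing so vanishes on average. A clock cannot locate the state, so it can only distribute the contraction evenly over $k$ directions. If $k=1$, the two formulas coincide. If $k=n$, the condition in (4) involves only $\det M_w$.

**Remark 1** (*Comparison with selected literature*). For general switched linear systems, the best state-dependent decay rate is difficult to characterize [10]. Bochi and Morris [11, Theorem 3] obtain a volume formula like (4) for the lower limit of the lower spectral radius under arbitrary perturbations of a compact set of invertible matrices. We borrow their idea of interchanging expanded and contracted directions. Here the interchange is made exactly, by timing, in the unperturbed loop.

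Proposition 1 below is related to the flag type of a semigroup with interior points [12] and to invariant cones in exterior powers [13]. We prove it directly, because $\mathcal S$ may contain singular matrices. The first step of Lemma 2 is a standard accessibility argument [14]. Steering onto the stable set of an unstable pattern is in the spirit of [15].

### 4.2 The semigroup of frames

**Lemma 2.** *Under Assumptions 1 and 2, there is a set $\mathcal U\subset\mathcal S$ of invertible matrices such that:*

1. *$\mathcal U$ is open in $\mathbb R^{n\times n}$ and dense in $\mathcal S$;*
2. *$\mathcal U$ is closed under products;*
3. *every compact subset of $\mathcal U$ is realized by frames with bounded $N_w$ and $T_w$.*

*Proof.* In this proof we allow zero holding times. For invertible $M_w$, let $\mathfrak t(w)$ be the span of the matrices $(\partial M_w/\partial\tau_j)M_w^{-1}$. Then

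$$\mathfrak t(uw)=\mathfrak t(u)+M_u\,\mathfrak t(w)\,M_u^{-1}.\tag{5}$$

Choose $w_0$ that maximizes $\dim\mathfrak t(w_0)$, and put $\mathfrak h=M_{w_0}^{-1}\mathfrak t(w_0)M_{w_0}$. Applying (5) to $w_0u$ gives $\mathfrak t(u)\subset\mathfrak h$ whenever $M_u$ is invertible. In particular, $\mathfrak t(w_0)=\mathfrak h$ and $F\in\mathfrak h$. Applying (5) to $uw_0$ gives $M_u\mathfrak hM_u^{-1}\subset\mathfrak h$. Taking $M_u=M(\tau)$ and differentiating at $\tau=0$, we get $[F,\mathfrak h]\subset\mathfrak h$.

Let $i$ be as in Assumption 2. Let $u$ be a frame, with $M_u$ invertible, in which sensor $i$ transmits only at the start. Append a transmission of all the other sensors and a hold of length zero. The derivative with respect to this holding time is $FM_u-B_iC_i(M_u-I)$. (For $q=1$, differentiate with respect to the length of $u$.) Hence $B_iC_i(I-M_u^{-1})\in\mathfrak h$.

Now let $u$ have a small length $s$, and let the other sensors transmit periodically with a period that tends to zero. With $A_i=F-B_iC_i$, we have

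$$M_u\to e^{A_is}\big(I+\beta(s)C_i\big),\qquad \beta(s)=\int_0^se^{-A_it}B_i\,dt.$$

Since $C_i(I+\beta C_i)^{-1}=C_i/(1+C_i\beta)$, it follows that

$$B_i\big[(1+C_i\beta(s))C_i-C_ie^{-A_is}\big]\in\mathfrak h .$$

Differentiation gives $B_iC_ie^{-A_is}F\in\mathfrak h$. The pair $(C_i,A_i)$ is observable and $F$ is invertible, so $B_iz^T\in\mathfrak h$ for all $z\in\mathbb R^n$.

The vectors $b$ such that $bz^T\in\mathfrak h$ for all $z$ form a subspace. This subspace is $F$-invariant, because $[F,\mathfrak h]\subset\mathfrak h$. By controllability, $\mathfrak h=\mathbb R^{n\times n}$.

Let $\mathcal U$ consist of the invertible $M_w$ with positive holding times and $\mathfrak t(w)=\mathbb R^{n\times n}$. The submersion theorem gives openness and item 3. By (5), $G\mathcal U\subset\mathcal U$ for invertible $G\in\mathcal S$, which gives item 2. By analyticity, the holding times of $w_0$ can be chosen positive and arbitrarily small with $M_{w_0}\in\mathcal U$. So $I$ is in the closure of $\mathcal U$. Analyticity also shows that invertible matrices are dense in $\mathcal S$, and density of $\mathcal U$ follows. □

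**Proposition 1.** *Let Assumptions 1 and 2 hold, and suppose that the loop is not deadbeat. There are coordinates and constants $c,L>0$ with the following properties. Let $V=\mathbb R^k\times\{0\}$, let $G_{11}$ be the leading $k\times k$ block of $G$, and call a frame $u$ short if $N_u,T_u,|M_u|\le L$.*

(a) *For any nonzero $x\in\mathbb R^n$ and $\xi\in V$, some short frame maps $x$ to a nonzero multiple of $\xi$.*

(b) *Every $G\in\mathcal S$ satisfies $\det G_{11}\ge c|\wedge^kG|>0$, and $\sigma_j(G|_V)\ge c\,\sigma_j(G)$ for $j\le k$.*

(c) *For every $G\in\mathcal S$, there is a short frame $u$ such that $M_uG$ leaves $V$ invariant and all its eigenvalues on $V$ have the same modulus.*

*Proof.* Let $d$ be the largest number of eigenvalues of maximal modulus that a matrix of $\mathcal U$ can have. We prove the statements with $d$ in place of $k$, and then show that $d=k$. Let $\mathcal U_+$ be the open semigroup of positive multiples of elements of $\mathcal U$.

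***A matrix that is the identity on $V$.*** Take a matrix of $\mathcal U_+$ with $d$ eigenvalues on the unit circle and the others inside it. On the spectral subspace $V$ of the former, it is similar to a direct sum of companion matrices. A real polynomial with all roots on the unit circle is a limit of real polynomials whose roots are distinct roots of unity. So a small perturbation makes the matrix of finite order on $V$. Taking a power and adapting coordinates, we obtain

$$P=\begin{bmatrix}I_d&0\\0&D\end{bmatrix}\in\mathcal U_+,\qquad |\lambda_1(D)|<1.$$

Write $W=\{0\}\times\mathbb R^{n-d}$. If $d=n$, the blocks involving $W$ are absent. Define

$$Q_p(g,Z)=\begin{bmatrix}g&0\\-D^pZ&D^p\end{bmatrix},\qquad g\in GL^+(V).$$

We claim that for $(g,Z)$ in any compact set, $Q_p(g,Z)\in\mathcal U_+$ for all large $p$.

Indeed, $Q_1(g,0)\in\mathcal U_+$ for $g$ in a neighborhood of $I$. The powers of this neighborhood form an increasing open cover of $GL^+(V)$, which settles the case $Z=0$. In general,

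$$Q_{p+p'+1}(g,Z)=Q_p(g,0)\,Q_1(I,D^{p'}Z)\,P^{p'},$$

and the middle factor tends to $P$ as $p'\to\infty$.

The matrix $Q_p(g,Z)$ maps $(\xi,Z\xi)$ to $(g\xi,0)$. For fixed $p$, Lemma 2 realizes these matrices, up to a positive scalar, by frames of bounded size.

***Proof of (a).*** Since $\mathcal U$ is open, each unit vector $x$ has some $G\in\mathcal U$ with $Gx\notin W$. By compactness, finitely many $G$ suffice, with the distance from $Gx$ to $W$ bounded below. Then $Gx=(\xi',Z\xi')$ with $Z$ bounded. Apply $Q_p(g,Z)$, where $g$ is a rotation that takes $\xi'$ to the line of $\xi$.

It follows that no element of $\mathcal S$ annihilates a nonzero vector of $V$. Otherwise every vector would be annihilated by some element of $\mathcal S$. An element of minimal rank would then be zero, and the loop would be deadbeat.

***The block $G_{11}$ is invertible.*** Suppose that $G_{11}\xi=0$ for some $G\in\mathcal S$ and some nonzero $\xi\in V$. Then $G\xi$ is a nonzero vector of $W$, so $d<n$. Take $G'\in\mathcal U$ close to $G$, and $X$ close to $I$ with $XG'\xi=G\xi$. Then $H=PXG'$ belongs to $\mathcal U_+$ and $H_{11}$ is singular.

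Put $\eta=|D^p|$, and pass to a subsequence along which $D^p/\eta\to E\ne0$. After perturbing $H$ within $\mathcal U_+$, we may assume that

$$\operatorname{rank}H_{11}=d-1,\qquad \zeta:=\operatorname{tr}\big(EH_{21}\operatorname{adj}(H_{11})H_{12}\big)\ne0 .$$

Let $\Gamma(a)$ be the companion matrix of $z^d+a_1z^{d-1}+\dots+a_d$, written in a basis for which $\ker\Gamma(0)=\ker H_{11}$. Then $\Gamma(0)=gH_{11}$ for some invertible $g$. We can take $\det g>0$, because $g$ is free on a complement of the range of $H_{11}$. Replace $H_{11}$ by $g^{-1}\Gamma(a)$ and multiply by $Q_p(g,0)$. For small $a$ and large $p$, this gives

$$H(a,p)=\begin{bmatrix}\Gamma(a)&gH_{12}\\D^pH_{21}&D^pH_{22}\end{bmatrix}\in\mathcal U_+ .$$

Expand its characteristic polynomial in principal minors. The coefficient of $z^{n-j}$ is

- $a_j+O(\eta)$ for $j\le d$;
- $\eta(\zeta'+o(1))$ for $j=d+1$, as $a\to0$ and $p\to\infty$, where $\zeta'=\pm\zeta\det g\ne0$;
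- $O(\eta^{j-d})$ for $j>d+1$.

Put $\delta=\eta^{1/(d+1)}$ and $a_j=\delta^jb_j$, with $|b|\le1$. The characteristic polynomial of $H(a,p)/\delta$ converges, uniformly in $b$, to

$$z^{n-d-1}\big(z^{d+1}+b_1z^d+\dots+b_dz+\zeta'\big).$$

The roots of the bracket are bounded away from zero. So for large $p$, the monic factor that carries the $d+1$ largest roots depends continuously on $b$. Its vector $b'(b)$ of middle coefficients satisfies $|b-b'(b)|\le1$.

Brouwer's theorem, applied to $b\mapsto b-b'(b)$, gives a point with $b'(b)=0$. There the factor is $z^{d+1}$ plus a constant, so $H(a,p)$ has $d+1$ eigenvalues of maximal modulus. This contradicts the definition of $d$.

***Proof of (b).*** Shrinking the holding times joins any $G\in\mathcal S$ to $I$, so $\det G_{11}>0$. Apply this to

$$P\begin{bmatrix}I&Y\\0&I\end{bmatrix}G\begin{bmatrix}I&0\\Z&I\end{bmatrix}P,$$

which is a positive multiple of an element of $\mathcal S$ when $(Y,Z)$ lies in a small centered cube independent of $G$. We find that

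$$f_G(Y,Z)=\det\left(\begin{bmatrix}I&Y\end{bmatrix}G\begin{bmatrix}I\\Z\end{bmatrix}\right)$$

is positive on this cube. It is affine in each entry separately, so its mean over the cube is $f_G(0,0)=\det G_{11}$.

By the Cauchy–Binet formula, $f_G$ is a combination of fixed, linearly independent polynomials, whose coefficients are the entries of $\wedge^dG$. Equivalence of norms gives $\det G_{11}\ge c|\wedge^dG|$. Consequently,

$$\prod_{j\le d}\sigma_j(G|_V)\ge\det G_{11}\ge c\prod_{j\le d}\sigma_j(G).$$

Since $\sigma_j(G|_V)\le\sigma_j(G)$ for each $j$, (b) follows.

***Proof of (c).*** The subspace $GV$ is the graph of $Z=G_{21}G_{11}^{-1}$. By Cramer's rule and (b), the entries of $Z$ are bounded by $1/c$. The matrix $Q_p(g,Z)G$ acts on $V$ as $gG_{11}$.

Write $G_{11}=O_1\Sigma O_2$, with rotations $O_1,O_2$ and $\Sigma$ positive diagonal. Let $\Pi$ be a cyclic permutation matrix, with one sign adjusted so that $\det\Pi=1$. For the rotation $g=O_2^{-1}\Pi O_1^{-1}$, we get $(gG_{11})^d=\pm(\det\Sigma)I$. This proves (c).

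***Proof that $d=k$.*** Small perturbations of the block $I_d$ of $P$ link every position $j<d$. Suppose that position $d$ were linked by $G$. Then the eigenvalues of maximal modulus of $\wedge^dG$ would be a simple nonreal pair $\mu,\bar\mu$. The sequence $|\mu|^{-p}\det(G^p)_{11}$ would have Cesàro mean zero. By (b), however, it is bounded below by $c$. □

### 4.3 Proof of Theorem 1

If the loop is deadbeat, a frame with $M_w=0$ followed by a long hold shows that all four quantities in (3) and (4) vanish. Assume that it is not. We first record a consequence of Proposition 1(b) and Yamamoto's theorem:

$$G\in\mathcal S,\quad G\xi=\mu\xi,\quad 0\neq\xi\in V\quad\Longrightarrow\quad|\lambda_k(G)|\le|\mu|.\tag{6}$$

Indeed, $c\,\sigma_k(G^p)\le\sigma_k(G^p|_V)\le|\mu|^p$.

***Upper bound in (3).*** Let $|\lambda_k(M_w)|<e^{-\gamma T_w}$ and $r>N_w/T_w$. The spectral subspace of $M_w$ for the eigenvalues of modulus at most $|\lambda_k|$ has codimension at most $k-1$. So it contains a nonzero $\xi\in V$. Steer a given $x$ to the line of $\xi$ by a short frame $u$. For large $p$, the frame $w^pu$ satisfies the hypothesis of Lemma 1 at $x$.

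***Lower bound in (3).*** Let a policy attain $(r,\gamma)$, and start from $x(0)=\xi\in V\setminus\{0\}$ and $\nu(0)=C\xi$. A joint transmission at time zero does not change this solution. Together with the transmissions in $(0,t)$, it forms a frame $w_t$ with $N_{w_t}\le N(t)+q$.

Steer $x(t)$ back to the line of $\xi$ by a short frame $u$. Then $M_{uw_t}\xi=\mu\xi$ with $|\mu|\le K'e^{-(\gamma+\varepsilon)t}$, for a constant $K'$. By (6), the frame $uw_t$ is admissible in (3) for large $t$. Its rate is at most $(N(t)+q+L)/t$, so the infimum is at most $r$.

***Lower bound in (4).*** For a time-triggered policy, $w_t$ does not depend on $x(0)$. Hence $|M_{w_t}|\le K'e^{-(\gamma+\varepsilon)t}$, and $w_t$ is admissible in (4) for large $t$.

***Upper bound in (4).*** Let $w$ be admissible in (4) and let $r>N_w/T_w$. Apply Proposition 1(c) to $M_w^p$, and put $H=M_uM_w^p$. All eigenvalues of $H|_V$ have modulus

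$$|\det(H|_V)|^{1/k}\le L\,|\wedge^kM_w^p|^{1/k}.$$

By Proposition 1(b) with $j=1$, applied to the powers of $H$, this modulus is the spectral radius of $H$. For large $p$, it is smaller than $e^{-\gamma(pT_w+L)}$, and the rate of $uw^p$ is below $r$. A power of $uw^p$ then satisfies Lemma 1 for all $x$. □

## 5. Stabilization at an arbitrarily small rate

### 5.1 Conditions for a zero rate

Let $m$ be the number of eigenvalues of $A$ with positive real part, counted with multiplicity. For $q=1$, define

$$h(\tau)=1+C\int_0^\tau e^{-As}B\,ds,\qquad\text{so that}\qquad \det M(\tau)=e^{\tau\operatorname{tr}A}h(\tau).\tag{7}$$

**Theorem 2.** *Let Assumption 1 hold.*

1. *If $m\le1$, then $R_e(0)=0$, and synchronous policies suffice.*
2. *Under Assumption 2, if $m<k$, then $R_e(0)=0$.*
3. *Under Assumption 2, if $q=1$ and $k=n$, then $R_e(0)>0$ if and only if $m=n$ and $h(\tau)>0$ for all $\tau\ge0$.*

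The sensors time a transmission so that the held input exactly balances the unstable modes, and then they wait. The decay rate obtained in this way may tend to zero with the transmission rate. Formula (3) gives the exact trade-off under Assumption 2. Section 8.2 shows that item 1 fails for $m=2$.

### 5.2 Proof of Theorem 2

***States at which the sensors can wait.*** Let $\mathcal E_0$ be the spectral subspace of $A$ for the eigenvalues with nonpositive real part. The subspace $\mathcal E=F^{-1}\mathcal E_0$ has codimension $m$. By (2),

$$|M(\tau)x|\le K(1+\tau)^n|x|\qquad\text{for } x\in\mathcal E.$$

Fix $\delta>0$ so small that $|\lambda_1(M(\delta))|<1$.

Suppose that every $x$ lies in $\mathcal E$ or can be brought into it by a frame. Append one hold of length $\tau$ and then $O(\ln\tau)$ holds of length $\delta$. The resulting frame contracts $x$, and its rate tends to zero as $\tau\to\infty$. Lemma 1 then gives $R_e(0)=0$.

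***Item 1.*** If $m=0$, then $\mathcal E=\mathbb R^n$. If $m=1$, let $\ell^TA=\alpha\ell^T$ with $\alpha>0$ and $\ell\neq0$. Then $\mathcal E=\ker\ell^TF$, and

$$\ell^TM(\tau)z=\ell^Tz+\alpha^{-1}(e^{\alpha\tau}-1)\,\ell^TFz.\tag{8}$$

Suppose that the set consisting of $x$ and its images under synchronous frames misses $\mathcal E$. This set is path connected. After replacing $x$ by $-x$ if necessary, $\ell^TFz<0$ at all its points.

By (8), every hold decreases $\ell^Tz$, and one long hold makes it negative. But subsequent holds of length $\delta$ drive $z$ to zero. This is a contradiction.

***Item 2.*** Deadbeat loops have zero rate. Otherwise $V\cap\mathcal E\ne\{0\}$, because $k>m$, and Proposition 1(a) applies.

***Item 3.*** If $m<n$, use item 2. If $h$ vanishes somewhere, then $\mathcal S$ contains a singular matrix. Since $k=n$, Proposition 1(b) shows that the loop must be deadbeat.

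Conversely, let $m=n$ and $h>0$. With $\beta(\tau)=\int_0^\tau e^{-As}B\,ds$, we have

$$M(\tau)^{-1}=\big(I-\beta(\tau)C/h(\tau)\big)e^{-A\tau}.$$

Here $\beta$ is bounded, and $h(\tau)\to\det F/\det A\ne0$. Thus $|M(\tau)^{-1}|\le Ke^{-\alpha\tau}$ for some $K>1$ and $\alpha>0$. It follows that $|\lambda_n(M_w)|\ge K^{-N_w}e^{\alpha T_w}$, and (3) gives $R_e(0)\ge\alpha/\ln K$. □

## 6. Event-triggered versus time-triggered transmission

### 6.1 The strict advantage of events

Formulas (3) and (4) do not by themselves separate the two rates, because an optimal pattern might have $k$ leading eigenvalues of equal modulus. The separation comes from the fact that each sensor sends a scalar. If $k\ge2$, there is always a direction in $V$ for which a given transmission repeats the value already held. For such a state, that transmission can be omitted.

**Assumption 3.** There is $c'>0$ such that $|\wedge^k(HG)|\ge c'|\wedge^kH|\,|\wedge^kG|$ for all matrices $G,H$ of synchronous frames.

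This holds automatically if $k=n$. For a loop that is not deadbeat, Proposition 1(b) shows that the principal angles between $GV$ and $H^TV$ are always less than $\pi/2$. Assumption 3 asks that this hold uniformly.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *If $m\ge1$, then either the loop is deadbeat or $k\ge2$.*
2. *If $k\ge2$ and Assumption 3 holds, then $R_e(\gamma)<R_s(\gamma)$ whenever $0<R_s(\gamma)<\infty$.*
3. *If $k\ge2$ and $R_e(\gamma)<\infty$, then $R_e(\gamma)<N_w/T_w$ for every synchronous frame such that the powers of $e^{\gamma T_w}M_w$ are bounded.*

For one sensor, Theorems 1 and 3 give a dichotomy under Assumptions 1–3: when $0<R_t(\gamma)<\infty$, events beat all time-triggered schedules if and only if $k\ge2$. Assumption 3 is not needed for this when $n=2$. Item 3 applies, without Assumption 3, to periodic sampling at a marginally stable critical period.

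We have not proved item 2 without Assumption 3. For $q\ge2$, we have not proved strict inequality with $R_t$ in place of $R_s$.

### 6.2 Proof of Theorem 3

For a deadbeat loop $R_e\equiv0$, and all the claims are immediate. Assume that the loop is not deadbeat.

***Item 1.*** Suppose that $k=1$, and let $\mathcal P$ be the closed convex cone generated by $\mathcal S$. It is closed under products. By Proposition 1(b), $G_{11}\ge c|G|$ on $\mathcal P$, so $\mathcal P\cap(-\mathcal P)=\{0\}$. It contains $e^{Ft}=\lim_pM(t/p)^p$, and hence also $-F^{-1}=\int_0^\infty e^{Ft}dt$.

Let $\alpha>0$ be the largest real part of an eigenvalue of $A$. For real $s>\alpha$, the Laplace transform

$$\mathcal L(s)=\int_0^\infty e^{-s\tau}M(\tau)\,d\tau=s^{-1}\big(I+(sI-A)^{-1}F\big)$$

belongs to $\mathcal P$, and $|\mathcal L(s+\mathrm i\omega)|\le\mathcal L(s)_{11}/c$. Since $\mathcal L$ has a pole with real part $\alpha$, the point $\alpha$ itself is a pole.

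Let $E\ne0$ be the leading Laurent coefficient of $(sI-A)^{-1}$ at $\alpha$. Then $EA=\alpha E$ and $EF\in\mathcal P$. Consequently $-E=EF(-F^{-1})\in\mathcal P$, and

$$-EM(\tau)=-E-\alpha^{-1}(e^{\alpha\tau}-1)EF\in\mathcal P .$$

Letting $\tau\to\infty$ gives $-EF\in\mathcal P$. Thus $EF=0$, which is impossible.

For items 2 and 3, put $R=R_s(\gamma)$ and $R=N_w/T_w$, respectively. Suppose, for a contradiction, that $R_e(\gamma)\ge R$. In both cases $R>0$ and $R_e(\gamma)<\infty$.

***A price for transmissions.*** Fix a unit vector $\xi_0\in V$. To each frame $v$ with $M_v\xi_0=\mu\xi_0$, associate the point

$$\big(N_v-RT_v,\ \ln|\mu|+\gamma T_v\big)\in\mathbb R^2.$$

These points add under concatenation. By (3) and (6), none lies in the open negative quadrant. By rational approximation, no positive combination of them does either. So some linear form with coefficients $a,b\ge0$, not both zero, is nonnegative at all these points.

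A long hold followed by a short frame gives a point with negative first coordinate, so $b>0$. The proof of the lower bound in (3) gives a point with negative second coordinate, so $a>0$. Put $\theta=a/b$ and

$$\widehat M_v=e^{\gamma T_v+\theta(N_v-RT_v)}M_v .$$

Given any frame $v$ and any unit vector $\xi\in V$, steer $\xi_0$ to the line of $\xi$, apply $v$, and steer back. Both steering frames are short, so there is $c_1>0$ with

$$|\widehat M_v\xi|\ge c_1\qquad\text{for all frames } v \text{ and all unit vectors } \xi\in V.\tag{9}$$

In particular, $\sigma_k(\widehat M_v)\ge c_1$.

***Long frames with bounded transients.*** We claim that there is $K\ge1$ such that, for arbitrarily large even $l$, some synchronous frame $v$ with $l$ holds satisfies

$$T_v\le Kl,\qquad|\widehat M_u|\le K\ \text{ for every run } u \text{ of consecutive holds of } v.\tag{10}$$

For item 3, take powers of $w$.

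For item 2, put $f(u)=\ln|\wedge^k\widehat M_u|$. By (9) and Assumption 3, there is $K_0>0$ such that, for synchronous frames,

$$f(u)\ge-K_0,\qquad f(uu')\ge f(u)+f(u')-K_0 .\tag{11}$$

Fix $l$. Truncating a nearly optimal synchronous schedule gives a frame $w$ with

$$|M_w|<e^{-\gamma T_w},\qquad N_w\le(R+1/l)T_w.$$

Lemma 1 also gives $N_w\ge RT_w$. Replacing $w$ by a power, assume that it has $pl$ holds. Then $T_w\le qpl/R$ and $f(w)\le k\theta qp/R$.

Cut $w$ into $p$ blocks of $l$ holds. By (11), the average of $f(v)+T_v/l$ over the blocks $v$ is at most $K_0+(k\theta+1)q/R$. Choose a block that does not exceed this bound. For this block, both $f(v)$ and $T_v/l$ are bounded independently of $l$.

By (11) again, $f(u)\le f(v)+4K_0$ for every run $u$ in $v$. Finally, $|\widehat M_u|\le c_1^{1-k}e^{f(u)}$. This proves (10).

***Omitting transmissions.*** Group the holds of $v$ into $l/2$ consecutive pairs. At least $l/4$ pairs have lengths $s,t$ with $s+t\le4K$. If sensor 1 stays silent between the two holds, the matrix of the pair changes from $M(t)M(s)$ to

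$$M(t)M(s)-\Phi(t)B_1C_1\big(M(s)-I\big),$$

and one transmission is saved. So the weighted matrix $X_j$ of such a pair $j$ becomes $e^{-\theta}(X_j-y_jz_j^T)$, where the vectors $y_j,z_j$ are bounded independently of $l$.

Let $G_j$ be the weighted matrix of the part of $v$ that precedes pair $j$. Fix a plane in $V$, which is possible since $k\ge2$. Each linear form $z_j^TG_j$ vanishes on some line of this plane.

Fix an integer $j_0$, independent of $l$, with $e^{-\theta j_0}(K+1)<c_1$. By the pigeonhole principle, $j_0$ of these lines lie within an angle $O(1/l)$ of one unit vector $\xi$ of the plane. For them, $|z_j^TG_j\xi|=O(1/l)$.

Silence sensor 1 in these $j_0$ pairs, and call the new frame $v'$. Expanding the product gives $e^{\theta j_0}\widehat M_{v'}\xi$ as $\widehat M_v\xi$ plus $2^{j_0}-1$ terms. Each of these terms contains the factor $z_j^TG_j\xi$ for its earliest rank-one correction. Its other factors are bounded by (10), and their number depends only on $j_0$. Therefore

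$$|\widehat M_{v'}\xi|\le e^{-\theta j_0}\big(K+O(1/l)\big)<c_1$$

for large $l$. This contradicts (9). □

## 7. Robustness and output feedback

The proofs steer the state exactly, but the resulting policies need only the strict inequality of Lemma 1. Suppose that the frame is selected from an estimate $\hat x$. Then

$$|M_wx|\le\varrho|x|+\big(1+\max_{\mathcal W}|M_w|\big)|x-\hat x| .$$

Process disturbances and measurement noise add terms that are linear in their bounds over the frame. Thus the loop is input-to-state stable with respect to these signals and to the estimation error. The dwell time and the bound $N(t)\le rt+\max_{\mathcal W}N_w$ hold regardless of the disturbances.

Assumption 1 implies that $(A,C)$ is detectable. So $\hat x$ can be produced by an observer at the sensing node, as in [1]. Without disturbances the estimation error decays exponentially, and exponential stability is preserved at the same transmission rate.

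The gains are not uniform in $r$. A rate $r$ leaves silent intervals of length about $1/r$, during which an unstable plant amplifies disturbances exponentially.

## 8. Examples

We use the following consequence of (4). Let $q=1$, $k=n$ and $\det M(\tau)=e^{\alpha\tau}f(\tau)$ with $\alpha>0$. Suppose that $f$ is bounded, has a positive minimum $f_*=f(\tau_*)$, and $\det M(\tau_*)<1$. Then

$$R_t(0)=\frac{\alpha}{\ln(1/f_*)}.\tag{12}$$

The lower bound follows from $\det M_w\ge e^{\alpha T_w}f_*^{N_w}$. For the upper bound, take $p$ holds of length $\tau_*$ and one of length $p\big(\alpha^{-1}\ln(1/f_*)-\tau_*\big)-K$, with $K$ a large constant, and let $p\to\infty$.

In all the examples $n=2$ and $F$ has nonreal eigenvalues, so $k=2$. Assumptions 1–3 hold.

### 8.1 An inverted pendulum

Take

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-5&-2\end{bmatrix}.$$

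Then $\det M(\tau)=e^\tau\big(\tfrac32-4e^{-\tau}+\tfrac72e^{-2\tau}\big)$. Periodic sampling needs $\det M(\tau)<1$, hence a rate above $1/\ln(7/3)\approx1.18$. Formula (12) applies with $f_*=5/14$ and gives

$$R_t(0)=1/\ln(14/5)\approx0.97,\qquad\text{whereas}\qquad R_e(0)=0$$

by Theorem 2. The sensor can wait after transmitting at a multiple of $x=(1,-4)$. From this point the pendulum approaches $(-3,0)$, where the held torque balances gravity.

### 8.2 Two unstable poles

Take

$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}2-b&-4\end{bmatrix},\qquad b>\tfrac14.$$

The characteristic polynomial of $F$ is $s^2+s+b$, and

$$h(\tau)=\tfrac b2-(2+b)e^{-\tau}+\big(3+\tfrac b2\big)e^{-2\tau}.$$

This function has a zero if and only if $b\le2$. By Theorem 2, $R_e(0)>0$ exactly when $b>2$. The case $b=1$ is the benchmark of [2,5], and it is deadbeat.

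For $b=3$ we have $\min h=1/9$, so (12) applies. At $\tau=\ln3.8$, direct computation gives $\det(I+M(\tau))=-0.032$ and $\det M(\tau)>0$. Hence $M(\tau)$ has an eigenvalue in $(-1,0)$, and (3) gives

$$0<R_e(0)\le1/\ln3.8\approx0.75,\qquad R_t(0)=3/\ln9\approx1.37 .$$

The other eigenvalue of this $M(\tau)$ is about $-27$. So the lower rate is obtained from a sampling period that is strongly unstable when used alone.

### 8.3 The role of asynchrony

Take $A=B=I_2$ and $C=F-I_2$, with

$$F=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix}.$$

Each matrix $M(\tau)=I+(e^\tau-1)F$ is a multiple of a rotation, with norm at least $e^\tau/\sqrt5$. Hence $R_s(0)>0$. A synchronous frame scales all states equally, so no synchronous event-triggered policy has a rate below $R_s(0)$. Nevertheless, $R_e(0)<R_s(0)$ by Theorem 3. In this loop, events reduce the traffic only if the sensors can transmit separately.

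## 9. Conclusions

For generic linear loops with a fixed controller, we characterized the infimal transmission rate with and without knowledge of the state. Timing gives exact control over directions in a $k$-dimensional subspace. Event-triggered sensors can use this control to select the most contracted of $k$ modes, while a clock can only average them. With at most one unstable pole, exponential stability needs no positive minimum rate, even without genericity.

The formulas are infima over frames, and we do not claim a finite algorithm that evaluates them in general. It remains open whether Assumption 3 can be removed from the strict comparison, and how the rates change when each sensor knows only its own measurements.
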